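# Two Crossing Nets under Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multicommodity flow relaxation of the node disjoint Steiner tree packing problem lets two nets cross within one layer. Hoàng and Koch cut off such points by an inequality that forces one of the nets to use a via. We ask whether a general-purpose method can derive this inequality, and answer the question for the Sherali–Adams hierarchy and two nets with two terminals each. In every undirected graph, two rounds decide whether the nets can be routed. For nonnegative edge costs, two rounds also bound the integrality gap by $|V|(|V|+12)$. Obtaining the right-hand side of the inequality is much harder. In a complete two-crossed-layer switchbox of side length $\Theta(n)$, the bound proved by $d\ge1$ rounds lies between $1/(4n)$ and $O(d/n)$, while the true value is one. The rank of the inequality is $\Theta(n)$.

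## 1 Introduction

The smallest case of node disjoint Steiner tree packing in which nets compete is the following:

> *Given an undirected graph $G=(V,E)$, costs $c_e\ge0$, and four distinct terminals $r_1,t_1,r_2,t_2$, find node disjoint paths from $r_1$ to $t_1$ and from $r_2$ to $t_2$ of minimum total cost.*

We call such a pair of paths a *routing*. Hoàng and Koch [6] solve packing problems in multi-layer grids with a multicommodity flow formulation. In the crossed-layer model its LP relaxation has a basic defect. If the four terminals alternate on the boundary of one layer, the two flows can split and pass through each other without leaving that layer. The *crossing inequality*, number (20) in [6], requires that at least one of them leaves it.

This inequality rests on the Jordan curve theorem and is supplied to the solver by hand. Could a general-purpose method have found it? We study this question for the lift-and-project hierarchy of Sherali and Adams [12]. The answer has two parts.

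**Detecting a crossing:** Two rounds suffice in every undirected graph. The lifted relaxation is feasible exactly when a routing exists, and its integrality gap is polynomially bounded (Theorem 1 and Corollary 1).

**Counting a crossing:** In a switchbox of side length $\Theta(n)$, every fixed positive number of rounds proves only a $\Theta(1/n)$ fraction of the crossing inequality. Any fixed positive fraction takes $\Theta(n)$ rounds (Theorems 2 and 3).

Graphs without a routing were characterized in [11, 13, 14]; see [8] for a recent proof. These papers also lead to combinatorial algorithms, and [1] finds a shortest routing in randomized polynomial time. To our knowledge, it was not known that a fixed level of the hierarchy decides routability. Our proof combines the characterization with signed crossing numbers, which are used for planarity in [15, 7].

The closest work on the negative side is [2], which studies propositional proofs that two paths in a grid must cross and relates this statement to the pigeonhole principle. There the task is to refute a crossing-free configuration, whereas we have to bound the number of vias. Size bounds for extended formulations, such as [9], do not apply to our fixed objective, since one inequality closes the gap. We borrow the local removal of crossings from [3], and the comparison of linear with quadratic growth from [10]. A related planting of many solutions appears in [5].

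## 2 Integer programming models

### 2.1 Multicommodity flow formulation

Let $A$ contain both orientations of every edge, and let $\delta_v^+$ and $\delta_v^-$ be the arcs leaving and entering $v$. For each net $m\in\{1,2\}$ and arc $a$ there is a binary variable $y_a^m$. Writing $[\cdot]$ for the indicator of a condition, the constraints are

$$y^m(\delta_v^+)-y^m(\delta_v^-)=[v=r_m]-[v=t_m]\qquad\text{for all }v\in V,\ m\in\{1,2\},\tag{1}$$

$$y^1_{ij}+y^1_{ji}+y^2_{ij}+y^2_{ji}\le1\qquad\text{for all }ij\in E,\tag{2}$$

$$y^1(\delta_v^-)+y^2(\delta_v^-)\le[v\notin\{r_1,r_2\}]\qquad\text{for all }v\in V.\tag{3}$$

This is (6)–(11) of [6], with the tree variables $\bar x$ identified with the flow variables, as is natural for two-terminal nets. A *solution* is a 0/1 vector satisfying (1)–(3). It consists of a routing and possibly some further disjoint cycles. Let $P$ be the LP relaxation, including the bounds $0\le y\le1$.

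The use of node $v$ by net $m$ is

$$u_v^m:=y^m(\delta_v^-)+[v=r_m].$$

By (1) it also equals $y^m(\delta_v^+)+[v=t_m]$. Hence on $P$ we have

$$0\le y_a^m\le u_v^m\ \text{ for every arc $a$ incident to }v,\qquad u_v^1+u_v^2\le1.\tag{4}$$

### 2.2 Sherali–Adams relaxations

A *literal* is a variable or one minus a variable. Products are reduced by the rule $y^2=y$. A *level-$d$ point* is a linear functional $L$ on polynomials of degree at most $d+1$ such that $L(1)=1$ and

$$L(gq)\ge0$$

for every constraint $g\ge0$ of $P$ and every product $q$ of at most $d$ literals. An equation counts as two inequalities. These conditions form the LP obtained after $d$ rounds. It has polynomial size for fixed $d$, and level $0$ is $P$.

**Lemma 1** *Let $L$ be a level-$d$ point.*

*(a) If $h$ is affine, $0\le h\le1$ on $P$, and $q$ is a product of at most $d$ variables, then $0\le L(hq)\le L(q)$.*

*(b) Let $d\ge1$, let $a,b$ be arcs incident to $v$, and let $\{m,m'\}=\{1,2\}$. If $h$ is one of $1-u_v^m$, $u_v^{m'}$, $y_b^{m'}$, then $L(y_a^m\,h\,p)=0$ for every polynomial $p$ of degree at most $d-1$.*

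*Proof:* By Farkas' lemma, $L(gq)\ge0$ holds for every affine $g$ that is nonnegative on $P$. This gives (a). In (b), (4) shows $0\le h\le1-y_a^m$ on $P$. Multiply these inequalities by $y_a^mp$ for a monomial $p$, and use linearity. □

## 3 Valid inequalities obtained by lifting

### 3.1 Arbitrary graphs

We use two known results.

**Two paths theorem** [14]: A graph without a routing is a spanning subgraph of a *web*, defined as follows. Take a simple plane graph $G_0$ whose outer face is bounded by the cycle $r_1r_2t_1t_2$ and whose inner faces are triangles. For each inner face, add a possibly empty clique of new nodes and join it completely to the three nodes of the face.

**Straight-line drawings** [4]: Such a graph $G_0$ has a straight-line drawing with the same faces in which the outer cycle is any prescribed strictly convex quadrilateral.

**Theorem 1** *Let $G$ be any undirected graph, and let $H\subseteq E$ contain no routing. Call an arc* bad *if its edge is not in $H$. Then every level-2 point $L$ satisfies*

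$$\beta:=\sum_{a\text{ bad}}L(y_a^1+y_a^2)\ \ge\ \frac1{|V|+12}.$$

*Proof:* Take a web containing $(V,H)$. Draw $G_0$ with straight lines, with $r_1,t_1$ at $(\mp1,0)$ and $r_2,t_2$ at $(0,\mp1)$. Place all nodes of each clique at the barycentre of its face. This defines a map $\pi:V\to\mathbb R^2$. The nondegenerate segments representing edges of $H$ belong to a plane straight-line graph.

Obtain a second map $\pi'$ by applying $(x_1,x_2)\mapsto((1-\eta)x_1,(1+\eta)x_2)$ for a small $\eta>0$, and then moving each image point generically by much less than $\eta$. Nodes with the same position keep a common position. Then:

- $\pi'(r_2)$ and $\pi'(t_2)$ lie outside $\operatorname{conv}\pi(V)$.
- $\pi(r_1)$ and $\pi(t_1)$ lie outside $\operatorname{conv}\pi'(V)$.
- If the $\pi$-segments of two arcs are disjoint, they stay disjoint when one is replaced by its $\pi'$-segment.

For arcs $a,b\in A$, bad or not, let $I(a,b)\in\{0,\pm1\}$ be the signed crossing number of the directed segments $\pi(a)$ and $\pi'(b)$. It is zero if either segment is degenerate. With a suitable global sign, all real vectors satisfying (1) satisfy

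$$\sum_{a,b}I(a,b)\,y_a^1y_b^2=1.\tag{5}$$

To see this, subtract the segment $\pi(r_1)\pi(t_1)$ from the flow $y^1$. The result is a closed chain in $\operatorname{conv}\pi(V)$. Its crossing number with $y^2$ is the difference of its winding numbers about $\pi'(r_2)$ and $\pi'(t_2)$, which are both zero. So we may replace $y^1$ by that segment. In the same way we may then replace $y^2$ by $\pi'(r_2)\pi'(t_2)$. These two segments cross once.

A quadratic polynomial that vanishes on a nonempty affine space is a sum of the defining equations times affine functions. Therefore (5) remains true after applying $L$. We split its terms into three groups.

(i) *One of $a,b$ is bad.* By (3), $y^m(A)\le|V|$. Lemma 1(a) shows that these terms contribute at most $|V|\beta$ in absolute value.

(ii) *Neither is bad, and they share a node.* These terms vanish by Lemma 1(b).

(iii) *Neither is bad, they share no node, and $I(a,b)\ne0$.* Their $\pi$-segments meet, and they can only meet at a barycentre. So $a$ and $b$ join the same clique $K$ to different nodes of its face $v_1v_2v_3$.

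Fix such a clique $K$. Let $f_j$ and $g_j$ be the net flows of $y^1$ and $y^2$ from $v_j$ into $K$ along edges of $H$. The contribution of $K$ is a combination of the six numbers $L(f_jg_l)$, $j\ne l$, with coefficients in $\{0,\pm1\}$. Let $\beta_K$ be the part of $\beta$ that comes from arcs with exactly one end in $K$. We claim

$$|L(f_jg_l)|\le\beta_K.\tag{6}$$

By symmetry take $j=1$ and $l=2$, and put $u:=u^1_{v_3}$. By Lemma 1(b), $L$ vanishes on

$$f_1g_1u,\qquad f_1g_3u,\qquad f_2g_2(1-u),\qquad f_3g_2(1-u).$$

Consequently

$$L(f_1g_2)=L\big(f_1u\,(g_1+g_2+g_3)\big)+L\big(g_2(1-u)\,(f_1+f_2+f_3)\big).$$

The clique contains no terminal. Summing (1) over $K$, we may replace each of the two sums by a signed sum of the variables of that net on the bad arcs with exactly one end in $K$.

Let $a$ be such an arc. Write $f_1=p-p'$, where $p$ and $p'$ are sums of variables on arcs leaving and entering $v_1$. Both lie between $0$ and $1$ on $P$. Two applications of Lemma 1(a) give

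$$0\le L(y_a^2\,p\,u)\le L(y_a^2\,p)\le L(y_a^2),$$

and likewise for $p'$. Hence $|L(y_a^2f_1u)|\le L(y_a^2)$. In the same way $|L(y_a^1g_2(1-u))|\le L(y_a^1)$. This proves (6).

Since $\sum_K\beta_K\le2\beta$, group (iii) contributes at most $12\beta$. Thus (5) yields $1\le(|V|+12)\beta$. □

**Corollary 1** *A level-2 point exists if and only if $G$ has a routing. In that case, for all edge costs $c\ge0$, the optimal cost is at most $|V|(|V|+12)$ times the level-2 bound.*

*Proof:* Evaluation at a routing is a level-2 point. If there is no routing, take $H=E$ in Theorem 1. If the optimum is $C>0$, take $H=\{e:c_e<C/|V|\}$. A routing has fewer than $|V|$ edges, so $H$ contains none. Every level-2 point therefore costs at least $\beta C/|V|$. □

The constraints used in Theorem 1 hold for any two commodities of different nets in the formulation of [6]. Its inequality is therefore also implied when there are further nets and terminals.

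### 3.2 Switchboxes

For $n\ge2$, let $S_n$ be the complete two-crossed-layer grid with columns $0,\dots,2n$ and rows $-n,\dots,n$. The terminals lie in layer 1, at

$$r_1=(0,0),\qquad t_1=(2n,0),\qquad r_2=(0,n),\qquad t_2=(0,-n).$$

Let $\operatorname{down}(y)$ be the total flow of both nets on arcs from layer 1 to layer 2. The crossing inequality is

$$\operatorname{down}(y)\ge1.\tag{7}$$

It is tight, since net 1 can pass under net 2 once. Let $z_d$ be the minimum of $L(\operatorname{down})$ over all level-$d$ points. The *rank* of (7) is the least $d$ with $z_d=1$.

We have $z_0=0$. Each net can send half a unit along each of two internally disjoint paths in layer 1 that avoid the terminals of the other net.

**Theorem 2** *In $S_n$ we have $z_d\ge1/(4n)$ for all $d\ge1$, and $z_d=1$ for all $d\ge28(2n+1)$.*

*Proof:* Let $f_j^x$ and $g_j^x$ be the net flows of $y^1$ and $y^2$ from $(x,j)$ to $(x+1,j)$ in layer 1. Represent the terminals by the constants

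$$f_0^{-1}=f_0^{2n}=g_n^{-1}=1,\qquad g_{-n}^{-1}=-1,$$

and set the other values at $x=-1$ and $x=2n$ to zero. Put

$$\Phi^x:=\sum_{j<l}f_j^xg_l^x.$$

Then $\Phi^{-1}=1$ and $\Phi^{2n}=0$.

Fix a column $x$. Let $F_j,G_j$ be the net flows of the two nets from $(x,j)$ to $(x,j+1)$ in layer 1, taken as zero outside the grid. Let $\alpha_j,\gamma_j$ be their net flows from $(x,j)$ into layer 2. By (1),

$$f_j^{x-1}-f_j^x=F_j-F_{j-1}+\alpha_j,\qquad g_j^{x-1}-g_j^x=G_j-G_{j-1}+\gamma_j.$$

Using these equations and telescoping, we obtain

$$\Phi^{x-1}-\Phi^x=\sum_lF_{l-1}g_l^{x-1}-\sum_jf_j^xG_j+\sum_{j<l}\big(\alpha_jg_l^{x-1}+f_j^x\gamma_l\big).$$

A level-1 point $L$ vanishes on the first two sums. For products of variables this is Lemma 1(b). For the boundary constants it holds because a net cannot use a terminal of the other net.

In the last sum, each via variable of column $x$ is multiplied by at most $2n$ affine functions with values in $[-1,1]$. Each net enters layer 1 as often as it leaves it, so the via variables add up to $2\operatorname{down}$. Summing over $x$ gives $1\le4n\,L(\operatorname{down})$.

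The second statement is the standard treewidth argument [16]. Let $B_x$ be the set of variables on edges with an end in column $x$. Then $|B_x|\le28(2n+1)$. Every constraint lies within one $B_x$, and every variable belongs to one such set or to two consecutive ones.

For $d\ge\max_x|B_x|$, the values of $L$ on full products of literals define a probability distribution on the assignments to each $B_x$. It is supported on assignments that satisfy the constraints within $B_x$. Consecutive distributions agree on their common variables, so they glue to a distribution on solutions. Hence $L(\operatorname{down})\ge1$. □

## 4 The rank of the crossing inequality

We now construct level-$d$ points that use almost no vias. Each is a linear combination of solutions in which some coefficients are negative. Throughout, $n\ge22$ and $s:=\lfloor(n-13)/9\rfloor$.

### 4.1 A family of solutions

Consider *pigeons* $0,\dots,s$, *holes* $1,\dots,s$, and *flags* $1,\dots,s$. A *state* consists of a matching between pigeons and holes and a set of raised flags. There are two kinds of states.

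**Plain:** The matching and the raised flags are arbitrary. Unmatched pigeons are *lost*, and unmatched holes are *empty*.

**Special:** All holes are matched and exactly one flag $l$ is raised. The unmatched pigeon is not lost but *caught at $l$*.

A state is described by *state variables*:

- for each pigeon, its hole, or "lost", or "caught at $l$";
- for each hole, its pigeon or "empty";
- for each flag, "raised" or "lowered".

**Proposition 1** *Every state $\sigma$ can be assigned a solution $y(\sigma)$ in $S_n$ such that:*

*(i) $\operatorname{down}(y(\sigma))$ is the total number of lost pigeons, empty holes, and raised flags.*

*(ii) For every edge there are at most two state variables whose values determine $y(\sigma)$ on that edge.*

The construction is given in Appendix A. A lost pigeon or an empty hole is a place where net 1 passes under net 2. A raised flag is a long wire of net 1 in layer 2. In a special state, the one unavoidable crossing has been moved onto this wire and needs no vias of its own. From a few edges one cannot confirm that a raised flag is *not* being used in this way.

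### 4.2 A signed combination

For $1\le k\le s$, define four probability distributions on states. In the first three, the matching is uniformly random among those that cover all holes. In $\mu_3$ it is uniformly random among those with $s+1-k$ pairs. The raised flags are chosen uniformly and independently of the matching.

| | Unmatched pigeons | Empty holes | Raised flags | $\operatorname{down}$ |
|---|---|---|---|---|
| $\mu_0$ | one, lost | $0$ | $0$ | $1$ |
| $\mu_1$ | one, caught | $0$ | $1$ | $1$ |
| $\mu_2$ | one, lost | $0$ | $1$ | $2$ |
| $\mu_3$ | $k$, lost | $k-1$ | $k$ | $3k-1$ |

A *$D$-event* prescribes the values of at most $D$ state variables.

**Lemma 2** *If $2kD\le s$, then every $D$-event $\mathcal E$ satisfies*

$$\mu_2(\mathcal E)\le\mu_0(\mathcal E)+\mu_1(\mathcal E)+\frac2{k^2}\,\mu_3(\mathcal E).$$

*Proof:* We may assume $\mu_2(\mathcal E)>0$. Then $\mathcal E$ prescribes $p$ matched pairs and $q$ lowered flags, with $p+q\le D$. In addition it prescribes at most one lost pigeon and at most one raised flag, and nothing else.

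*Case 1 – no raised flag is prescribed:* Lowering the flag maps $\mu_2$ to $\mu_0$ and preserves $\mathcal E$. Hence $\mu_2(\mathcal E)\le\mu_0(\mathcal E)$.

*Case 2 – no lost pigeon is prescribed:* Changing the unmatched pigeon from lost to caught maps $\mu_2$ to $\mu_1$ and preserves $\mathcal E$. Hence $\mu_2(\mathcal E)\le\mu_1(\mathcal E)$.

*Case 3 – both are prescribed:* Let $\theta$ be the probability that a random matching covering all holes contains the $p$ pairs. By symmetry,

$$\mu_2(\mathcal E)=\theta\cdot\frac1{s+1-p}\cdot\frac1s.$$

The matching of $\mu_3$ can be sampled by deleting $k-1$ random pairs from a random matching that covers all holes. It therefore contains the $p$ pairs with probability at least $\theta(1-pk/s)$. Given this, the prescribed pigeon is lost with probability $k/(s+1-p)$.

The prescribed flag is raised with probability $k/s$. Given this, the $q$ other flags are all lowered with probability at least $1-qk/s$. Altogether,

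$$\mu_3(\mathcal E)\ge k^2\Big(1-\frac{(p+q)k}s\Big)\mu_2(\mathcal E)\ge\frac{k^2}2\,\mu_2(\mathcal E).\qquad\square$$

**Theorem 3** *For $n\ge22$ and $d\ge1$, the switchbox $S_n$ satisfies*

$$z_d\le\frac{288\,d}{\lfloor(n-13)/9\rfloor}.$$

*This remains true if, before lifting, we add every inequality in at most $d$ variables that holds for all solutions of (1)–(3).*

*Proof:* Put $D:=12d$ and $k:=\lfloor s/(2D)\rfloor$. If $k=0$, the claimed bound exceeds one and there is nothing to prove. Otherwise $k\ge s/(4D)$. Define

$$\lambda:=\frac{\mu_0+\mu_1-\mu_2+2k^{-2}\mu_3}{1+2k^{-2}},\qquad L(p):=\sum_\sigma\lambda(\sigma)\,p(y(\sigma)).$$

Then $L(1)=1$. By Lemma 2, $\lambda$ is nonnegative on every $D$-event.

Let $g\ge0$ be an original or added constraint, and let $q$ be a product of at most $d$ literals. An original constraint involves at most five edges, so $gq$ involves at most $6d$ edges. By Proposition 1(ii), the function $\sigma\mapsto(gq)(y(\sigma))$ is determined by at most $D$ state variables. It is nonnegative because every $y(\sigma)$ is a solution. It is thus a nonnegative combination of indicators of $D$-events, and $L(gq)\ge0$.

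So $L$ is a level-$d$ point. From the table,

$$L(\operatorname{down})\le1+1-2+\frac{2(3k-1)}{k^2}\le\frac6k\le\frac{288\,d}s.\qquad\square$$

Theorems 2 and 3 together give the following.

**Corollary 2** *The Sherali–Adams rank of the crossing inequality in $S_n$ is $\Theta(n)$. For every fixed $\varepsilon\in(0,1]$, the least $d$ with $z_d\ge\varepsilon$ is $\Theta(n)$. For every fixed $d\ge1$, we have $z_d=\Theta(1/n)$.*

## 5 Conclusion and outlook

Two rounds of lifting detect every obstruction to routing two two-terminal nets in an undirected graph. Yet $o(n)$ rounds recover only a vanishing fraction of the simplest crossing inequality in $S_n$. This holds even with the help of all cuts that have $o(n)$ non-zeros and are valid for the integer program. Adding the inequality explicitly, as in [6], thus supplies a bound that this generic method reaches only at a linear level.

Several questions remain. We have not determined the order of $z_d$ for $1\ll d\ll n$, nor whether one round already decides routability. Does a fixed level decide routability for three nets, or for any fixed number? Our level-$d$ points are built from solutions with cycles and long wires, so they concern via minimization and leave the case of unit costs on all edges open. The rank of (7) under semidefinite lifting or Chvátal–Gomory cuts is also not settled here.

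## A Proof of Proposition 1

Points lie in layer 1 unless stated otherwise, and an arrow denotes a straight directed wire. For $0\le i\le s$ and $1\le l\le s$, put

$$a_i=8i+4,\qquad b_i=8i,\qquad\rho_i=4(i+1),\qquad w_l=8s+5+l,\qquad R_i=9s+6+i.$$

Put also $h=4s+6$ and $B=5s+8$. Pigeon $i$ *owns* column $a_i$, and hole $j\ge1$ owns column $b_j$. Everything below fits into $S_n$, because $B+\rho_s+1=9s+13\le n$ and $R_s<2n$.

**The matching.** Net 2 always contains the wire $r_2\to(0,B)$ and the links $(b_i,B)\to(a_i,B)$ for $0\le i\le s$. For every matched pair of pigeon $i$ and hole $j$, add

$$(a_i,B)\to(a_i,B+\rho_i)\to(b_j,B+\rho_i)\to(b_j,B).$$

These wires use distinct rows and columns, spaced at least four apart. Two of them can meet only in a transversal crossing.

At each crossing, delete the central node. Join the incoming end of each wire to the outgoing end of the other, through their common neighbour in a corner of the surrounding $3\times3$ block. The two corners used are opposite and otherwise free, and the blocks of different crossings are disjoint.

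Finally, add the mirror image of this whole picture in row $0$, with all arcs reversed. Its fixed wire ends at $t_2$. Net 2 now satisfies (1), except at the points $(c,\pm B)$ for which the owner of column $c$ is unmatched.

**Plain states.** Add to net 2 the wire $(a_i,B)\to(a_i,-B)$ for every lost pigeon $i$, and the wire $(b_j,-B)\to(b_j,B)$ for every empty hole $j$.

Net 1 runs along row $0$. It passes each of these wires, in column $c$ say, by descending to layer 2 at $(c-1,0)$ and returning at $(c+1,0)$.

For every raised flag $l$, net 1 also contains a cycle, the *wall* $l$. The wall runs $(w_l,-2)\to(w_l,-h)$ in layer 1, descends, runs back along the same column in layer 2, and ascends. The walls lie below row $0$ and to the right of all wires of net 2.

The result is a solution, with one descent for each lost pigeon, empty hole, and raised flag.

**Special states.** Let pigeon $i$ be caught at $l$. Complete net 2 by

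$$(a_i,B)\to(a_i,-\rho_i)\to(R_i,-\rho_i)\to(R_i,-h-1-i)\to(a_i,-h-1-i)\to(a_i,-B).$$

For net 1, start with row $0$ and wall $l$. Delete the layer-1 nodes $(a_i,0)$ and $(w_l,-\rho_i)$, and add the two wires

$$(a_i-1,0)\to(a_i-1,-\rho_i-1)\to(w_l,-\rho_i-1),$$

$$(w_l,-\rho_i+1)\to(a_i+1,-\rho_i+1)\to(a_i+1,0).$$

Net 1 is now a single path, and its only descent is that of the wall. Its two new wires run on either side of net 2, which passes through the two deleted nodes. Net 2 then returns to the right of the wall and below it, since $R_i>w_l$ and $h<h+1+i<B$. The nets are therefore node disjoint. This proves (i).

**Dependence on the state variables.** In the rows at or above $B$ and at or below $-B$, consider a $3\times3$ block centred where an owned column meets a row $\pm(B+\rho_i)$. The edges of the block are determined by pigeon $i$ and the owner of the column. Every other edge in these rows is constant or is determined by the one pigeon or hole whose row or column contains it.

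Between rows $-B$ and $B$, the non-constant edges are the following.

| Edges | Determined by |
|---|---|
| Vertical, layer 1, in columns $a_i-1$, $a_i$, $a_i+1$, $R_i$ | pigeon $i$ |
| Vertical, layer 1, in column $b_j$ | hole $j$ |
| Horizontal, layer 1, in rows $-\rho_i-1$, $-\rho_i$, $-\rho_i+1$, $-h-1-i$ | pigeon $i$ |
| In row $0$, in either layer, with an end in an owned column $c$; vias at $(c\pm1,0)$ | the owner of $c$ |
| Edges of wall $l$ | flag $l$, and pigeon $i$ if the edge has an end in row $-\rho_i$ |

In every case at most two state variables are needed. This proves (ii). □
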